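# HOW LARGE CAN THE SUPPLEMENT SET OF BACKTRACKING MATCHING PURSUIT BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backtracking matching pursuit (BMP) recovers a $K$-sparse signal of length $N$ from $M$ measurements by repeatedly adding $L$ indices to a candidate set and pruning it back to size $K$. Its known guarantees assume the restricted isometry property of order $2K+L$, which for $L\ge K$ costs on the order of $L\ln(eN/L)$ Gaussian measurements. We ask how large $L$ can really be. For Gaussian matrices, noiseless measurements and $L\ge K$, we prove that $L+O(K^{3/5}L^{2/5}\ln N)$ measurements suffice, with high probability, to recover all $K$-sparse signals. We then find the exact threshold in the limit where $K\to\infty$, $\ln K=o(\ln N)$, $M/(K\ln N)\to\infty$ and $L\le M/2$. For recovery of all signals from all initial sets, it is $M=(2.675\ldots)K^{3/5}L^{2/5}\ln N$. With the standard initialization, BMP fails on some signal below the constant $2$, and this constant is exact if also $M/(K^2\ln N)\to\infty$. The mechanism is that an oversized supplement set acts as a small step size.

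***Index Terms*—** Sparse recovery, backtracking matching pursuit, size of supplement set, Gaussian matrix, sharp threshold.

## 1. INTRODUCTION

Sparse recovery seeks a vector $\mathbf x\in\mathbb R^N$ with $K$ nonzero entries from the measurements

$$\mathbf y=\mathbf A\mathbf x, \tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ and $M\le N$. If $\mathbf A$ is Gaussian, $O(K\ln(eN/K))$ rows give the restricted isometry property (RIP) of order $O(K)$, and $l_1$ minimization then recovers all such vectors [1].

Greedy algorithms such as orthogonal matching pursuit [2] are a cheaper alternative. Subspace pursuit (SP) [3] and CoSaMP [4] add backtracking. They enlarge a candidate support by $K$ and $2K$ indices respectively, solve a least squares problem, and keep the $K$ largest coefficients.

### 1.1. Related Works

Chen and Gu [5] allowed a supplement set of any size $L$ and called the algorithm backtracking matching pursuit (BMP). For $L\ge K$ their condition is $\delta_{2K+L}\le1/(4+K/L)$. Jain, Tewari and Dhillon [6] studied the same iteration and gave the condition $\delta_{2K+L}\le0.35$, stated for sign vectors. Better constants are known for SP and CoSaMP [7, 8], and conditions of this kind are converted into Gaussian measurement bounds in [9]. Large restricted condition numbers are allowed in [10], but there the algorithm retains more than $K$ indices.

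Whatever its constant, an RIP condition of order $2K+L$ needs on the order of $L\ln(eN/L)$ Gaussian measurements. It is therefore silent about sizes such as $L=M/2$ when $N/M$ is large. To our knowledge, it has not been asked whether BMP actually breaks down there.

We show that recovery of all signals is governed by $K^{3/5}L^{2/5}\ln N$ instead. Theorem 1 gives a guarantee that remains valid when $\delta_{2K+L}$ is unbounded, and Theorem 2 gives matching failures and exact constants in an asymptotic regime. In that regime, the number of measurements needed for every size $K\le L\le M/2$ to work has order $K(\ln N)^{5/3}$.

Some of the ideas have precedents. Regressors screened from noise can imitate a response [11], and unscreened random regressors can act as a ridge penalty [12]. Our Lemma 2 uses the truncated second moment method, as in [13]. Its hypothesis on all principal submatrices has the same form as the constraints found in [14] for minors of fixed size.

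## 2. BACKTRACKING MATCHING PURSUIT

Let $T$ be the support of $\mathbf x$, with $|T|=K$. The columns of $\mathbf A$ are $\mathbf a_j$, and $\mathbf A_I$ is the submatrix indexed by $I$. The restriction $\mathbf x_I$ is padded with zeros when needed. Put $\mathrm{resid}(\mathbf y,\mathbf A_I)=\mathbf y-\mathbf A_I\mathbf A_I^\dagger\mathbf y$. Table 1 gives the algorithm of [5], with ties broken arbitrarily.

**Table 1.** BMP with supplement size $L$

| Step | Operation |
|---|---|
| Standard initialization | $T^0$ indexes the $K$ largest magnitudes in $\mathbf A^{\mathrm T}\mathbf y$. |
| Residual | Given $S=T^n$, put $\mathbf x^S=\mathbf A_S^\dagger\mathbf y$ and $\mathbf r=\mathbf y-\mathbf A\mathbf x^S$. |
| Supplement | $U$ is $S$ together with the $L$ indices outside $S$ of largest magnitude in $\mathbf A^{\mathrm T}\mathbf r$. |
| Pruning | $S'=T^{n+1}$ indexes the $K$ largest magnitudes in $\mathbf z=\mathbf A_U^\dagger\mathbf y$. |
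| Stop | Stop if $S'=S$. Otherwise return to the residual step. |

Throughout, $\mathbf A$ has independent $\mathcal N(0,1/M)$ entries, $K\le L$, and $K+L\le M\le N$. Define

$$k=K\ln\frac{eN}K,\qquad \ell=L\ln\frac{eN}L,\qquad \delta=\sqrt{\frac kM},\qquad \varepsilon=\sqrt{\frac k{M-L}}.$$

Then $k\le\ell\le N$ and $\sqrt{K/N}\le\delta\le\varepsilon$. The letters $C,c$ denote positive absolute constants. Unmarked norms are Euclidean or spectral, and $O(\cdot)$ applied to a vector refers to its norm.

We use one standard fact [15]. For an $n\times m$ standard Gaussian matrix $\mathbf G$, with probability at least $1-2e^{-t^2/2}$,

$$\big|\,\|\mathbf G\mathbf u\|-\sqrt n\,\big|\le\sqrt m+t\quad\text{for all unit }\mathbf u. \tag{2}$$

If $\delta\le c$, union bounds show that with probability at least $1-Ce^{-k}$,

$$\|((\mathbf A^{\mathrm T}\mathbf A-\mathbf I)\mathbf u)_I\|\le C\delta\|\mathbf u\|\quad\text{whenever }|I\cup\operatorname{supp}\mathbf u|\le3K, \tag{3}$$

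$$\|\mathbf A_J\|^2\le C(1+\ell/M)\le CN/K\quad\text{whenever }|J|\le L. \tag{4}$$

We always work on this event.

## 3. PERFORMANCE GUARANTEES

The first theorem is nonasymptotic.

**Theorem 1.** *There is an absolute constant $C_1$ such that, if*

$$M\ge L+C_1k^{3/5}\ell^{2/5}, \tag{5}$$

*the following holds with probability at least $1-Ce^{-k}$. For every $K$-sparse $\mathbf x$, every initial set of size $K$ and every supplement size between $K$ and $L$,*

$$\|\mathbf x_{T\setminus T^{n+1}}\|\le C\Big(\delta+\frac{\ell\delta^3}M\Big)\|\mathbf x_{T\setminus T^n}\|\le\frac12\|\mathbf x_{T\setminus T^n}\|, \tag{6}$$

*and BMP recovers $\mathbf x$ within $K$ iterations.*

The proof rests on a description of the least squares step that does not need $\mathbf A_U$ to be well conditioned. Given an index set $\Omega$ and a vector $\mathbf v$, call $J\subset\Omega^c$ *leading* if $|\langle\mathbf a_j,\mathbf v\rangle|\ge|\langle\mathbf a_i,\mathbf v\rangle|$ for all $j\in J$ and $i\notin\Omega\cup J$.

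**Lemma 1.** *There is $c_0>0$ such that, if $\varepsilon\le c_0$, the following holds with probability at least $1-Ce^{-k}$. Take any $\Omega$ with $|\Omega|\le3K$, any $F\subset\Omega$, any unit $\mathbf v\in\mathrm{span}(\mathbf A_\Omega)$ and any leading $J$ with $|J|\le L$. Put*

$$\mathbf f=\mathbf A_F(\mathbf A_{F\cup J}^\dagger\mathbf v)_F,\qquad \sigma=\|\mathrm{resid}(\mathbf v,\mathbf A_F)\|,$$

$$\Theta=1-|J|/M+\|\mathbf A_J^{\mathrm T}\mathbf v\|^2,\qquad \omega=\varepsilon+\sigma+\varepsilon\sigma\sqrt\Theta.$$

*(i) If $\omega\le c_0$, then $\|\mathbf f-\eta\mathbf v\|\le C\eta(\sigma+\delta)$ for a positive number*

$$\eta=\frac{1+O(\omega)}{1+\Theta\sigma^2}. \tag{7}$$

*(ii) If $\sigma\ge\delta^2$, then $\|\mathbf f\|\le(1+C\omega)/(\Theta\sigma^2)+\delta^2$.*

*Proof.* We first reduce to $e^{O(k)}$ choices of $(\Omega,\mathbf v,J)$, then compute the projection away from $\mathbf A_J$, and finally solve the least squares problem.

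*Counting the leading sets.* Put $\zeta=(K/(eN))^{10}$. For each $\Omega$, take a $\zeta$-net of the unit sphere of $V=\mathrm{span}(\mathbf A_\Omega)$ that depends only on $\mathbf A_\Omega$. There are at most $e^{3k}(3/\zeta)^{3K}\le e^{37k}$ pairs of a set $\Omega$ and a net point $\mathbf v_0$.

Given $\mathbf A_\Omega$, the numbers $\gamma_j=\langle\mathbf a_j,\mathbf v_0\rangle$, $j\notin\Omega$, are independent $\mathcal N(0,1/M)$. The probability that some interval of length $4\zeta/\sqrt K$ contains more than $6K$ of the $|\gamma_j|$ is at most

$$N\binom N{6K}\big(4\zeta\sqrt{M/K}\big)^{6K}\le e^{-50k}.$$

We exclude this event for all pairs.

Let $\|\mathbf v-\mathbf v_0\|\le\zeta$. By (3), fewer than $K$ indices satisfy $|\langle\mathbf a_j,\mathbf v-\mathbf v_0\rangle|>2\zeta/\sqrt K$. A leading set for $\mathbf v$ therefore differs in at most $7K$ indices from a level set $\{j\notin\Omega:|\gamma_j|>t\}$. The family of all such sets is determined by $\boldsymbol\gamma$ and has at most $(N+1)e^{7k}\le e^{8k}$ members. Thus at most $e^{45k}$ triples $(\Omega,\mathbf v_0,J)$ need to be considered.

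*The projection.* Fix a triple with $|J|\le L$, and condition on $\mathbf A_\Omega$ and $\boldsymbol\gamma$. Then $\mathbf A_J=\mathbf v_0\boldsymbol\gamma_J^{\mathrm T}+\mathbf Y$, where the columns of $\mathbf Y$ are independent isotropic Gaussian vectors in $\mathbf v_0^\perp$. Define

$$\mathbf b_0=\mathbf Y(\mathbf Y^{\mathrm T}\mathbf Y)^{-1}\boldsymbol\gamma_J,\qquad W=\mathbf v_0^\perp\cap\mathrm{span}(\mathbf Y)^\perp,$$

with $\mathbf b_0=\mathbf 0$ if $J$ is empty. The complement of $\mathrm{span}(\mathbf A_J)$ is the orthogonal sum of $W$ and the line through $\mathbf v_0-\mathbf b_0$. Hence, for $a\in\mathbb R$ and $\mathbf u\in V\cap\mathbf v_0^\perp$,

$$\Phi(a\mathbf v_0+\mathbf u):=\frac{M}{M-|J|}\|\mathrm{resid}(a\mathbf v_0+\mathbf u,\mathbf A_J)\|^2=Q(\mathbf u)+\frac{(a-\langle\mathbf b,\mathbf u\rangle)^2}{\Theta_0}. \tag{8}$$

Here, with $\mathbf P$ denoting orthogonal projection,

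$$Q(\mathbf u)=\frac{M\|\mathbf P_W\mathbf u\|^2}{M-|J|},\qquad \mathbf b=\mathbf P_V\mathbf b_0,\qquad \Theta_0=\frac{M-|J|}M(1+\|\mathbf b_0\|^2).$$

By rotation invariance, $W$ and the direction of $\mathbf b_0$ are each uniformly distributed in $\mathbf v_0^\perp$. So $\|\mathbf P_W\mathbf u\|^2$ for a fixed unit $\mathbf u$, and $\|\mathbf b\|^2/\|\mathbf b_0\|^2$, are ratios of chi-square variables. Also $\|\mathbf b_0\|^2=\boldsymbol\gamma_J^{\mathrm T}(\mathbf Y^{\mathrm T}\mathbf Y)^{-1}\boldsymbol\gamma_J$ has the law of $M\|\boldsymbol\gamma_J\|^2/\chi^2_{M-|J|}$.

Apply (2) with $m=1$ and $t=C\sqrt k$, using a $1/4$-net of at most $9^{3K}$ vectors $\mathbf u$. With probability at least $1-Ce^{-46k}$,

$$Q(\mathbf u)=(1+O(\varepsilon))\|\mathbf u\|^2,\qquad \|\mathbf b\|\le C\varepsilon\sqrt{\Theta_0},\qquad \Theta_0=(1+O(\varepsilon))\Big(1-\frac{|J|}M+\|\boldsymbol\gamma_J\|^2\Big). \tag{9}$$

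A union bound gives (9) for all triples. Since $\Theta\ge K/N$, (4) then gives $\Theta_0=(1+O(\varepsilon))\Theta$.

*The least squares problem.* Let $\mathbf f_0$ and $\sigma_0$ be defined like $\mathbf f$ and $\sigma$, with $\mathbf v_0$ in place of $\mathbf v$. Write a vector $\mathbf f'\in\mathrm{span}(\mathbf A_F)$ as $\eta\mathbf v_0+\boldsymbol\xi$ with $\boldsymbol\xi\perp\mathbf v_0$, and put $\alpha=\eta-\langle\mathbf b,\boldsymbol\xi\rangle$. Since $|\eta|\le\sqrt{1-\sigma_0^2}\,\|\mathbf f'\|$, we have

$$\sigma_0\|\mathbf f'\|\le\|\boldsymbol\xi\|,\qquad \sigma_0\alpha\le(1+\sigma_0\|\mathbf b\|)\|\boldsymbol\xi\|\le(1+C\omega)\|\boldsymbol\xi\|. \tag{10}$$

By (8), $\mathbf f_0$ is the vector $\mathbf f'$ that minimizes $Q(\boldsymbol\xi)+(1-\alpha)^2/\Theta_0$.

For (i), let $d^2$ be the minimum of $Q(\boldsymbol\xi)$ subject to $\alpha=1$. The projection of $\mathbf v_0$ onto $\mathrm{span}(\mathbf A_F)$ has $\|\boldsymbol\xi\|\le\sigma_0$ and $\alpha\ge1-C\omega$. Together with (10), this gives $d=(1+O(\omega))\sigma_0$. At $\mathbf f_0$ we have $\alpha=1/(1+\Theta_0d^2)$ and $Q(\boldsymbol\xi)=\alpha^2d^2$. Hence $\|\boldsymbol\xi\|\le C\alpha\sigma_0$ and $\eta=(1+O(\omega))\alpha$, which is (i) for $\mathbf v_0$.

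For (ii), optimality of $\mathbf f_0$ under rescaling gives $Q(\boldsymbol\xi)=\alpha(1-\alpha)/\Theta_0\le\alpha/\Theta_0$. Then (9) and (10) give $\|\mathbf f_0\|\le(1+C\omega)/(\Theta_0\sigma_0^2)$.

It remains to pass from $\mathbf v_0$ to $\mathbf v$. By (4), (8) and (9), $c(K/N)\|\mathbf e\|^2\le\Phi(\mathbf e)\le(N/K)\|\mathbf e\|^2$ on $V$. The map $\mathbf v\mapsto\mathbf f$ is a $\Phi$-orthogonal projection, so $\|\mathbf f-\mathbf f_0\|\le C(K/N)^9$. Also $|\sigma-\sigma_0|\le\zeta$. These errors are absorbed in (i) and (ii), because $\delta^2\ge K/N$, $\Theta\le CN/K$ and, in (i), $\eta\ge cK/N$. □

*Proof of Theorem 1.* Condition (5) and $k\le\ell$ imply

$$\varepsilon^2\le C_1^{-1},\qquad \ell\delta^3/M\le C_1^{-5/2},\qquad \varepsilon^2\delta^2\ell/M\le C_1^{-3}. \tag{11}$$

Consider an iteration with $S\ne T$, scaled so that $\|\mathbf x_{T\setminus S}\|=1$. Define

$$T_1=(T\cap U)\setminus S,\qquad T_2=T\setminus U,\qquad B=S\setminus T,$$

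with sizes $m_1$, $m_2$ and $m=m_1+m_2$. We treat the supplement, least squares and pruning steps in turn.

Put $\mathbf h=\mathbf x-\mathbf x^S$, so that $\mathbf r=\mathbf A\mathbf h$. Since $\mathbf A_S^{\mathrm T}\mathbf r=\mathbf 0$, (3) gives $\|\mathbf h_S\|\le C\delta$. The supplement set has at least $K$ elements, so it contains a set $I$ of $m_2$ indices outside $T\cup S$. Then $\|\mathbf A_{T_2}^{\mathrm T}\mathbf r\|\le\|\mathbf A_I^{\mathrm T}\mathbf r\|\le C\delta$, and (3) yields

$$\|\mathbf h_S\|+\|\mathbf x_{T_2}\|\le C\delta,\qquad \mathbf r=\mathbf A\mathbf x_{T_1}+O(\delta),\qquad \|\mathbf r\|=1+O(\delta). \tag{12}$$

Apply Lemma 1 with $\Omega=T\cup S\cup S'$, $F=U\cap\Omega$, $J=U\setminus\Omega$ and $\mathbf v=\mathbf r/\|\mathbf r\|$. Since $\mathbf r-\mathbf A\mathbf x_{T_2}\in\mathrm{span}(\mathbf A_F)$,

$$\sigma\le(1+C\delta)\|\mathbf x_{T_2}\|\le C\delta. \tag{13}$$

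By (4) and (11), $\omega\le c_0$ when $C_1$ is large. Since $\mathbf z=\mathbf x^S+\mathbf A_U^\dagger\mathbf r$, part (i) together with (3) and (12) gives

$$\mathbf z_F=\mathbf x^S+\eta\,\mathbf x_{T_1}+O(\eta\delta). \tag{14}$$

The discarded true indices form the sets $D_0=(T\cap S)\setminus S'$ and $D_1=T_1\setminus S'$. The set $S'\setminus T$ has $m_2+|D_0|+|D_1|$ elements, and each of its coefficients is at least as large in magnitude as any discarded one. Therefore

$$\|\mathbf z_{D_0}\|\le\|\mathbf z_{S'\setminus T}\|,\qquad \|\mathbf z_{D_1}\|\le\sqrt{m_1/m}\,\|\mathbf z_{S'\setminus T}\|.$$

By (14), $\|\mathbf z_{S'\setminus T}\|\le\|\mathbf h_B\|+C\eta\delta$, while $\mathbf z_{D_0}=\mathbf x_{D_0}+O(\delta)$ and $\mathbf z_{D_1}=\eta\mathbf x_{D_1}+O(\eta\delta)$. As $T\setminus S'=T_2\cup D_0\cup D_1$, we obtain

$$\|\mathbf x_{T\setminus S'}\|\le\eta^{-1}\sqrt{m_1/m}\,\|\mathbf h_B\|+C\delta. \tag{15}$$

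By (4), (7) and (13), $\eta^{-1}\le C(1+\ell\delta^2/M)$. With (11) and (12), this proves (6).

An iteration bound is a standard consequence of such a contraction (compare [3]). Order the nonzero entries by decreasing magnitude and put $R_i=\sum_{j\ge i}x_{(j)}^2$. A subset sum of the squares that lies in $(R_{i+1},R_i]$ is at least $x_{(i)}^2$, and so exceeds $R_i/2$. By (6), each of these $K$ intervals contains at most one of the numbers $\|\mathbf x_{T\setminus T^n}\|^2$. Hence $T^K=T$. □

Equation (14) shows what a large supplement set does. Its wrong columns were chosen for their correlation with $\mathbf r$, so together they imitate $\mathbf r$ and leave the new true columns only a fraction $\eta$ of their coefficients. Recovery survives as long as $\eta$ is large compared with $\delta$. In particular, if $M/(K(\ln N)^{5/3})\to\infty$, then (5) allows every size from $K$ to $(1-o(1))M$.

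## 4. CRITICAL SIZE OF THE SUPPLEMENT SET

In this section $N\to\infty$ and

$$K\to\infty,\qquad \ln K=o(\ln N),\qquad \frac M{K\ln N}\to\infty,\qquad K\le L\le\frac M2. \tag{16}$$

Define

$$\lambda=\frac LK\Big(\frac{2K\ln N}M\Big)^{5/2},\qquad \lambda_*=\frac{27}{25\sqrt5}\approx0.483.$$

Thus $M=2\lambda^{-2/5}K^{3/5}L^{2/5}\ln N$, and $2\lambda_*^{-2/5}=10\cdot3^{-6/5}=2.675\ldots$.

**Theorem 2.** *Under (16), each of the following holds with probability tending to one.*

*(a) If $\limsup\lambda<\lambda_*$, BMP recovers every $K$-sparse signal from every initial set, for every supplement size between $K$ and $L$.*

*(b) If $\limsup\lambda<1$ and $K^2\ln N=o(M)$, BMP with the standard initialization recovers every $K$-sparse signal.*

*(c) If $\liminf\lambda>\lambda_*$, there are a $K$-sparse signal and a set $S\ne T$ with $S'=S$.*

*(d) If $\liminf\lambda>1$, there is a $K$-sparse signal on which BMP with the standard initialization stops at $T^1=T^0\ne T$.*

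Write $\nu=\sqrt{2\ln N/M}$ and $\Delta=\nu\sqrt K$. Then $\delta\le\Delta\to0$ and $L\nu^2=\lambda\Delta^{-3}$. If $\lambda$ is bounded away from zero, (16) gives

$$M=O(K(\ln N)^{5/3}),\qquad \ln M=o(\ln N),\qquad L/K\to\infty. \tag{17}$$

The probabilistic estimates below hold with probability tending to one. In (a) and (b), all error terms are uniform over signals and iterations.

### 4.1. Recovery below the Critical Size

*Proof of (a).* We evaluate (15) precisely, assuming for now only that $\lambda$ is bounded. First, for all disjoint $I,I'$ with $|I|\le2K$,

$$\|\mathbf A_{I'}^{\mathrm T}\mathbf A_I\|\le(1+o(1))\,\nu\sqrt{|I|+|I'|}. \tag{18}$$

Indeed, given $\mathbf A_I$, the coordinates of $\sqrt M\mathbf A_{I'}$ in an orthonormal basis of $\mathrm{span}(\mathbf A_I)$ are standard Gaussian. There are at most $(2N)^n$ pairs with $|I|+|I'|=n$. Apply (2) with $t^2=2n(\ln N+\sqrt{\ln N})$, and use $\|\mathbf A_I\|=1+o(1)$.

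Keep the notation and scaling of the proof of Theorem 1. By (18), $\Theta\le(\lambda+o(1))\Delta^{-3}$. Hence $\omega=O(\sqrt\Delta)$, and (12)–(15) hold.

If the supplement size is at most $K/\Delta$, then $\Theta=O(1)$ and (15) is $o(1)$. Otherwise $|J|/K\to\infty$, and every $j\in T_2$ satisfies

$$|\langle\mathbf a_j,\mathbf r\rangle|\le\|\mathbf A_J^{\mathrm T}\mathbf r\|/\sqrt{|J|}\le(1+o(1))\nu.$$

Define

$$s=\sqrt{m_2/m},\qquad p=\|\mathbf A_{T_2}^{\mathrm T}\mathbf A\mathbf x_{T_1}\|/\Delta,\qquad q=\|\mathbf A_B^{\mathrm T}\mathbf A\mathbf x_{T_1}\|/\Delta.$$

By (3) and (12),

$$\mathbf A_{T_2}^{\mathrm T}\mathbf r=\mathbf A_{T_2}^{\mathrm T}\mathbf A\mathbf x_{T_1}+\mathbf x_{T_2}+O(\Delta^2),\qquad \mathbf 0=\mathbf A_B^{\mathrm T}\mathbf A\mathbf x_{T_1}+\mathbf h_B+O(\Delta^2).$$

Thus $\|\mathbf h_B\|=(q+o(1))\Delta$ and, by (13), $\sigma\le(s+p+o(1))\Delta$. Substituting into (7) and (15) gives

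$$\|\mathbf x_{T\setminus S'}\|\le\lambda\,(s+p)^2q\sqrt{1-s^2}+o(1). \tag{19}$$

Taking $I=T_1$ in (18), with $I'=T_2$ and then $I'=T_2\cup B$, gives $p^2\le1+o(1)$ and $p^2+q^2\le2+o(1)$. For $s,p\in[0,1]$, the function $(s+p)^2\sqrt{2-p^2}$ increases in $p$. The maximum of $(1+s)^2\sqrt{1-s^2}$ is $1/\lambda_*$, attained at $s=2/3$. Every iteration therefore contracts $\|\mathbf x_{T\setminus S}\|$ by a factor of at most $\lambda/\lambda_*+o(1)<1$. There are finitely many candidate sets, so BMP reaches $T$. □

*Proof of (b).* The point is that each wrong index reached by the algorithm is already correlated with an earlier residual, which tightens the constraint on $p$ and $q$.

By (a) and a subsequence argument, we may assume that $\lambda$ is bounded away from zero. The hypothesis gives $\sqrt K\Delta\to0$, and with (17) it gives $K=o(\ln N)$. We need two uniform estimates. The first is

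$$\sum_{i<j,\ i,j\in I}\langle\mathbf a_i,\mathbf a_j\rangle^2\le(1+o(1))\nu^2|I|\quad\text{for }|I|\le2K. \tag{20}$$

To see this, project each column of $\mathbf A_I$ onto the span of the preceding ones. The squared lengths sum to a $\chi^2_{|I|(|I|-1)/2}/M$ variable, which by (3) bounds the left side up to a factor $1+o(1)$. As $|I|=o(\ln N)$, the union bound used for (18) gives (20).

The second is that every selected index has correlation at least $(1-o(1))\nu$ in magnitude with the normalized residual that selects it. At initialization this residual is $\mathbf y$. Indeed, for fixed $\theta<1$ and each net point of Lemma 1, the number of indices with $|\gamma_j|\ge\theta\nu$ is binomial with mean $N^{1-\theta^2-o(1)}$. Both $L$ and $k$ are $N^{o(1)}$, so Chernoff's inequality makes this number at least $L$ for all $e^{37k}$ net points.

Put $T^{-1}=\emptyset$, $E_i=\|\mathbf x_{T\setminus T^i}\|$ and $\mathbf u^i=\mathbf x_{T\setminus T^i}/E_i$. Suppose inductively that $E_0\ge\dots\ge E_n>0$, and let $S=T^n$. Each $j\in B$ belongs to $T^i\setminus T^{i-1}$ for some $0\le i\le n$. By the second estimate, (3) and (12),

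$$|\langle\mathbf a_j,\mathbf A\mathbf u^{i-1}\rangle|\ge(1-o(1))\nu-O(\Delta^2)=(1-o(1))\nu. \tag{21}$$

Moreover, $E_i\le C\sqrt K\Delta E_{i-1}$. For $i\ge1$, scale that iteration so that $E_{i-1}=1$. Then (14) gives $|z_j|\le C\eta\Delta$, and this bounds every discarded coefficient, so $\|\mathbf x_{D_1}\|\le C\sqrt K\Delta$. The sets $D_0$ and $T_2$ contribute $O(\Delta)$. For $i=0$, each omitted true index has correlation with $\mathbf y$ at most $|\langle\mathbf a_j,\mathbf y\rangle|\le C\Delta\|\mathbf x\|$ in magnitude, and (3) gives the claim.

It follows that $|\langle\mathbf u^n,\mathbf u^{i-1}\rangle|\le E_n/E_{i-1}=o(1)$. Both unit vectors are supported on $T$, so (21) yields

$$\|\mathbf A_T^{\mathrm T}\mathbf a_j\|^2\ge(1-o(1))\big(\nu^2+\langle\mathbf a_j,\mathbf A\mathbf u^n\rangle^2\big).$$

Sum over $j\in B$, add the pairs between $T_1$ and $T_2$, and apply (20) to $T\cup B$. After division by $\nu^2$, this gives $Kp^2+m+Kq^2\le K+m+o(K)$. Hence $p^2+q^2\le1+o(1)$.

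For $s,p\in[0,1]$ and $t=(s^2+p^2)/2$,

$$(s+p)^2\sqrt{(1-p^2)(1-s^2)}\le4t(1-t)\le1.$$

So (19) gives $E_{n+1}\le(\lambda+o(1))E_n<E_n$, which completes the induction. □

### 4.2. Failure above the Critical Size

We plant a pattern of correlations in $\mathbf A$. The next lemma transfers conclusions about the planted matrix to the Gaussian one.

**Lemma 2.** *Assume (16). Let $\mathbf E$ be a symmetric matrix supported on $\Omega\times\Omega$, with $|\Omega|\le2K$ and $\|\mathbf E\|\to0$. Suppose that for a fixed $\theta_1<1$,*

$$\|\mathbf E_{I,I}\|_{\mathrm F}^2\le2\theta_1\nu^2|I|\quad\text{for all }I\subset\Omega. \tag{22}$$

*Then replacing the law of the independent rows of $\mathbf A$ by $\mathcal N(\mathbf 0,(\mathbf I+\mathbf E)/M)$ changes the probability of any event invariant under column permutations by $o(1)$.*

*Proof.* Give each element of $\Omega$ its own pool of $N_0=\lfloor N/|\Omega|\rfloor=N^{1-o(1)}$ columns. Let $\pi$ choose one column uniformly from each pool, and plant the pattern on these columns. It suffices to show that the resulting mixture is within $o(1)$ of the Gaussian law in total variation.

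Let $Z_I(\pi)$ be the likelihood ratio of the columns $\pi(I)$, and let $\mu_i$ be the eigenvalues of $\mathbf E_{I,I}$. For fixed $t>0$, under the law planted at $\pi$,

$$\ln\mathbb E Z_I^t=-\frac M2\sum_i\big[t\ln(1+\mu_i)+\ln(1-t\mu_i)\big]=(1+o(1))\frac{t(1+t)M}4\|\mathbf E_{I,I}\|_{\mathrm F}^2.$$

Choose $t$ and $\theta_2$ with $(1+t)\theta_1<\theta_2<1$. By (22) and Markov's inequality, $Z_I>N^{\theta_2|I|}$ has planted probability at most $N^{-c'|I|}$ for a fixed $c'>0$. So the event $\mathcal G_\pi$ that $Z_I(\pi)\le N^{\theta_2|I|}$ for all $I$ fails with planted probability at most $(1+N^{-c'})^{2K}-1=o(1)$.

Let $X$ be the average over $\pi$ of $Z_\Omega(\pi)1_{\mathcal G_\pi}$. Under the Gaussian law, $\mathbb EX\to1$. If $\pi$ and $\pi'$ agree exactly on $I$, integrating out the other columns of $\pi'$ gives

$$\mathbb E\big[Z_\Omega(\pi)1_{\mathcal G_\pi}Z_\Omega(\pi')\big]=\mathbb E\big[Z_\Omega(\pi)1_{\mathcal G_\pi}Z_I(\pi)\big]\le N^{\theta_2|I|}.$$

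Hence $\mathbb EX^2\le(1+N^{\theta_2}/N_0)^{2K}\to1$, and $X\to1$ in $L^1$. The likelihood ratio of the mixture is at least $X$ and has mean one, so it also tends to $1$ in $L^1$. □

*Proof of (c) and (d).* We build the pattern, identify the supplement set, and show that pruning removes all of it.

*The pattern.* Take disjoint blocks $H,B,T_1,T_2$ of sizes $K-m,\ m,\ m_1,\ m_2$, where $m_1+m_2=m$, and let $\Omega$ be their union. Let $\mathbf e_H,\mathbf e_B,\mathbf e_1,\mathbf e_2$ be their indicator vectors scaled to unit norm, with $\mathbf e_H=\mathbf 0$ if $H$ is empty. Put

$$\mathbf E=\mathbf E_0+\mathbf E_0^{\mathrm T},\qquad \mathbf E_0=\Delta\big(\rho\,\mathbf e_H\mathbf e_B^{\mathrm T}+q\,\mathbf e_B\mathbf e_1^{\mathrm T}+p\,\mathbf e_1\mathbf e_2^{\mathrm T}\big).$$

The parameters depend on a fixed $\theta<1$ as follows.

| Case | $m$ | $m_2$ | $p=q$ | $\rho$ |
|---|---|---|---|---|
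| (c) | $K$ | $\lfloor4K/9\rfloor$ | $\theta$ | $0$ |
| (d) | $\lfloor\theta K\rfloor$ | $\lfloor m/2\rfloor$ | $\theta/\sqrt2$ | $\theta^{1/4}$ |

If $I$ contains fractions $\alpha_H,\alpha_B,\alpha_1,\alpha_2$ of the blocks, then

$$\frac{\|\mathbf E_{I,I}\|_{\mathrm F}^2}{2\nu^2}=K\rho^2\alpha_H\alpha_B+Kq^2\alpha_B\alpha_1+Kp^2\alpha_1\alpha_2.$$

In case (c), the three terms are at most $0$, $\theta^2|I\cap B|$ and $\theta^2|I\cap(T_1\cup T_2)|$. In case (d), they are at most $\sqrt\theta\,|I\cap(H\cup B)|$, $(\theta+o(1))|I\cap T_1|$ and $(\theta+o(1))|I\cap T_2|$. So (22) holds. By Lemma 2 we may work under the planted law, and (3), (4) and the conclusion of Lemma 1 remain available.

Define

$$S=H\cup B,\qquad \mathbf x=R\,\mathbf e_H+\mathbf e_1-\kappa\Delta\,\mathbf e_2,\qquad \kappa=p+\theta\sqrt{m_2/K},$$

where $R>0$ will be chosen last. Then $|S|=|T|=K$ and $S\ne T$. In the iteration from $S$, the number $R$ affects only the coefficients on $H$. As $K\to\infty$ and then $\theta\to1$, the quantity $\kappa^2q\sqrt{m_1/m}$ tends to $1/\lambda_*$ in case (c) and to $1$ in case (d). Fix $\theta$ so that

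$$\liminf\ \lambda\kappa^2q\sqrt{m_1/m}>1. \tag{23}$$

*The supplement set.* By (2),

$$\|\mathbf A_\Omega^{\mathrm T}\mathbf A_\Omega-\mathbf I-\mathbf E_{\Omega,\Omega}\|=O(\sqrt{K/M})=o(\Delta). \tag{24}$$

We have $\mathbf r=\mathbf A(\mathbf e_1-\kappa\Delta\mathbf e_2+\mathbf h_S)$ with $\|\mathbf h_S\|=O(\Delta)$, so $\|\mathbf r\|\to1$. By (24), the average of $\langle\mathbf a_j,\mathbf r\rangle$ is $(1+o(1))/\sqrt{m_1}\gg\nu$ over $T_1$, and $-\theta\nu+o(\nu)$ over $T_2$.

Call a unit vector $\mathbf e$ a *contrast* if it is supported in one block and its entries sum to zero. Then $\mathbf E\mathbf e=\mathbf 0$, so $\mathbf A\mathbf e$ is $\mathcal N(\mathbf 0,\mathbf I/M)$ and independent of $\mathbf A(\mathbf I-\mathbf e\mathbf e^{\mathrm T})$. For contrasts in $T_1$ or $T_2$, it is therefore independent of $\mathbf r$. Hence all correlations on these two blocks differ from their block averages by $O(\sqrt{\ln M/M})$, which is $o(\nu)$ by (17).

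Outside $\Omega$, the correlations $\gamma_j$ with $\mathbf v=\mathbf r/\|\mathbf r\|$ are independent $\mathcal N(0,1/M)$. Since $L=N^{o(1)}$, the $L$ largest magnitudes are all $(1+o(1))\nu$. The supplement set is thus $T_1\cup J$, where $J$ is the leading set of size $L-m_1$. From now on we define $U=S\cup T_1\cup J$ directly, so that no conditioning on this conclusion is needed.

*The new coefficients.* Apply Lemma 1(ii) with $F=S\cup T_1$. Here $\sigma=(\kappa+o(1))\Delta$, $\Theta=(1+o(1))\lambda\Delta^{-3}$, and $\omega/(\Theta\sigma^2)=O(\Delta^2+\Theta^{-1/2})=o(\Delta)$. So $\mathbf w=\mathbf A_U^\dagger\mathbf r$, which agrees with $\mathbf z$ outside $S$, satisfies

$$\|\mathbf w_F\|\le\frac{\Delta}{\lambda\kappa^2}+o(\Delta). \tag{25}$$

Given $\mathbf A_\Omega$ and $\boldsymbol\gamma$, write $\mathbf A_J=\mathbf v\boldsymbol\gamma_J^{\mathrm T}+\mathbf Y$ with $\mathbf Y$ Gaussian in $\mathbf v^\perp$. By (2) and $L\le M/2$, the smallest singular value of $\mathbf A_J$ is at least $1/4$. Hence $\|\mathbf w_J\|\le4(\|\mathbf r\|+\|\mathbf A_F\mathbf w_F\|)=O(1)$.

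To bound single entries, let $(I,\boldsymbol\phi)$ be $(T_1,\mathbf e_1)$ or $(J,\boldsymbol\gamma_J/\|\boldsymbol\gamma_J\|)$. Let $\mathbf e\perp\boldsymbol\phi$ be a unit vector supported on $I$, determined by $I$ and $\boldsymbol\phi$. Let $\boldsymbol\Pi$ project onto the orthogonal complement of $\{\mathbf A\mathbf u:\operatorname{supp}\mathbf u\subset U,\ \mathbf u\perp\mathbf e\}$. Then

$$\langle\mathbf e,\mathbf w\rangle=\frac{\langle\mathbf A\mathbf e,\boldsymbol\Pi\mathbf r\rangle}{\|\boldsymbol\Pi\mathbf A\mathbf e\|^2}.$$

Given $\mathbf r$ and $\boldsymbol\Pi$, the vector $\sqrt M\mathbf A\mathbf e$ is standard Gaussian in $\mathbb R^M$ if $I=T_1$, and in $\mathbf v^\perp$ if $I=J$. The rank of $\boldsymbol\Pi$ exceeds $M/3$. So with probability $1-O(M^{-2})$, the ratio is $O(\|\mathbf r\|\sqrt{\ln M/M})$.

Split each coordinate vector of $I$ along $\boldsymbol\phi$ and its complement. A union bound gives $|z_j|\le|\phi_j|\,\|\mathbf w_I\|+o(\nu)$ for all $j\in I$. On $J$ we have $|\phi_j|=O(L^{-1/2})=o(\nu)$. Therefore

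$$\max_{j\in U\setminus S}|z_j|\le\frac{\Delta}{\lambda\kappa^2\sqrt{m_1}}+o(\nu). \tag{26}$$

*The old coefficients.* Write $\mathbf A_{S^c}=\mathbf A_S\boldsymbol\Gamma+\mathbf G$, where $\boldsymbol\Gamma=(\mathbf I+\mathbf E_{S,S})^{-1}\mathbf E_{S,S^c}$. The matrix $\mathbf G$ is independent of $\mathbf A_S$, and its rows are i.i.d. Gaussian with covariance at most $2\mathbf I/M$. With $\mathbf t=(\mathbf x-\mathbf z)_{S^c}$, the normal equations give

$$\mathbf z_S=\mathbf x_S+\boldsymbol\Gamma\mathbf t+\mathbf A_S^\dagger\mathbf G\mathbf t.$$

The quantities $\mathbf r$, $J$ and $\mathbf t$ are determined by $\mathrm{resid}(\mathbf G,\mathbf A_S)$, which is independent of $\mathbf A_S^\dagger\mathbf G$ given $\mathbf A_S$. As $\|\mathbf t\|=O(1)$, the entries of the last term are conditionally Gaussian with variance $O(1/M)$, so they are all $o(\nu)$. Also

$$(\boldsymbol\Gamma\mathbf t)_B=\frac{q\Delta\langle\mathbf e_1,\mathbf t\rangle}{1-\rho^2\Delta^2}\,\mathbf e_B,$$

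and $\langle\mathbf e_1,\mathbf t\rangle\to1$ by (25). Thus $z_j=q\Delta/\sqrt m+o(\nu)$ for all $j\in B$, which exceeds (26) by (23). For large $R$, so do the coefficients on $H$. Hence $S'=S$, which proves (c).

*The initialization.* In case (d), the vector $\mathbf A\mathbf e_H$ is independent of $\mathbf A\mathbf e$ for every contrast $\mathbf e$, and of the columns outside $\Omega$. Using (24) as before, $|\langle\mathbf a_j,\mathbf A\mathbf e_H\rangle|$ is much larger than $\nu$ on $H$, equals $(\theta^{-1/4}+o(1))\nu$ on $B$, and is at most $(1+o(1))\nu$ elsewhere. Taking $R$ large enough gives $T^0=S$, which proves (d). □

Whenever $\lambda$ is bounded away from zero, the $L$ largest correlations with a fixed unit vector show that $\delta_{2K+L}\ge(1-o(1))L\nu^2-1\to\infty$. The transition thus lies outside the range of every RIP condition of order $2K+L$.

The theorem also tells us when the size may be chosen freely. If $M\sim\mu K(\ln N)^{5/3}$ and $L=\lfloor M/2\rfloor$, then $\lambda\to(2/\mu)^{3/2}$, which gives the following.

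**Corollary 1.** *Let $K\to\infty$, $\ln K=o(\ln N)$ and $M\sim\mu K(\ln N)^{5/3}$ for a fixed $\mu>0$, and put $\mu_*=2\cdot5^{5/3}/9\approx3.25$. The probability that BMP recovers all $K$-sparse signals, from all initial sets and for all sizes $K\le L\le M/2$, tends to one if $\mu>\mu_*$ and to zero if $\mu<\mu_*$. If $\mu<2$, it tends to zero even when only the standard initialization is used.*

## 5. CONCLUSION

For noiseless Gaussian measurements, BMP tolerates supplement sets far beyond the range of the RIP, since $L+O(K^{3/5}L^{2/5}\ln N)$ measurements suffice for $L\ge K$. The limit on $L$ comes from the shrinkage of new coefficients by wrongly selected columns. In the regime (16), the critical size for recovery of all signals from all initial sets is

$$L_*=27K\Big(\frac{M}{10K\ln N}\Big)^{5/2}.$$

For the standard initialization, recovery holds below $L_*$ and fails above $L_*/\lambda_*\approx2.07L_*$. The upper value is exact when $K^2\ln N=o(M)$, which at the critical size forces $K=o((\ln N)^{2/3})$. We have not closed this constant gap for larger $K$. The failing signals depend on the matrix, and thresholds for a signal fixed in advance, or for noisy measurements, are not determined here.
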